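# Universal Simulation of Markov Sources Beyond the Training Length

Claude

*Autonomous unpublished manuscript*

**Abstract—** A universal simulator receives $\ell$ symbols from an unknown source and must produce a sequence that obeys the law of that source. The known schemes for Markov sources produce at most $\ell$ symbols. We determine how many more can be produced when a fixed error in total variation is allowed. Consider all Markov sources of a large order over a fixed alphabet, with a fixed initial state and $m$ free parameters. Up to factors polylogarithmic in $m$, the minimax number of additional symbols is $\ell/m$ when $\ell$ is above $m^2$, and is bounded when $\ell$ is below $m^2$. The law $\ell/\sqrt m$, known for independent samples, therefore fails however long the training sequence is. The obstruction is that a Markov source can keep time. We measure the relative imprecision of its clock by a parameter $\kappa$, and give a single scheme that adds $\kappa\ell/\sqrt m$ symbols. This is optimal in the minimax sense at every level of $\kappa$, provided $\ell$ is above $m/\kappa^2$, again up to polylogarithmic factors. For sources that mix within about $\ell/m$ steps, and for stationary reversible chains with $\ell$ above $m$ and any spectral gap, the scheme recovers the rate $\ell/\sqrt m$ up to such factors.

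## I. INTRODUCTION

The simulation of a source whose law is given is a classical subject of information theory [1]. In the universal version, introduced by Merhav and Weinberger [2], the source $P$ is only known to lie in a family $\mathcal P$. The simulator receives a training sequence $x^\ell$ emitted by $P$, together with random bits, and outputs a sequence $y^n$. Two requirements are imposed for every $P\in\mathcal P$:

C1. The output has the law of $n$ symbols emitted by $P$.

C2. The mutual information between the training sequence and the output is small.

For Markov sources of known order, both are met by resampling within the type class of $x^\ell$ [2]. Seroussi [3] developed a counterpart for individual sequences. Martín, Merhav, Seroussi, and Weinberger [4] removed the knowledge of the order, at the price of violating Condition C1 on a set of vanishing probability. Other relaxations of Condition C1 are studied in [5].

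In [2] and [4] the output is never longer than the training sequence, although a main reason for simulating a source is to obtain more data. Under Condition C1 this restriction cannot be avoided, since the output probabilities are polynomials of degree at most $\ell$ in the transition probabilities. But [4] already gives up exactness, which suggests the following requirement.

C1′. For every $P\in\mathcal P$, the law of the output is within $\varepsilon$, in total variation, of the law of $n$ symbols emitted by $P$.

We ask how large $r=n-\ell$ can be under Condition C1′.

For independent samples this question has a long history. The least possible $\varepsilon$ is the deficiency of $\ell$ observations with respect to $n$, studied by Le Cam [6], Helgeland [7], and Mammen [8]. Under the name of *sample amplification*, Axelrod *et al.* [9], [10] showed that the answer has order $\ell/\sqrt m$ for discrete distributions, and for many exponential families, with $m$ parameters. Heuristically, appending $r$ symbols drawn from an estimated model costs a divergence of order $rm/\ell$, which allows only $r\approx\ell/m$. The further factor $\sqrt m$ comes from hiding the artificial symbols among the genuine ones. For stationary Markov chains, the cost of predicting one more symbol without mixing assumptions was determined by Han, Jana, and Wu [11]. We know of no earlier result on amplification for Markov sources.

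In compression, and in the mutual information of simulation, Markov and memoryless families with the same $m$ have the same leading model cost. We show that they differ here. For Markov sources of order $k$ over a fixed alphabet, with a fixed initial state, the largest $r$ is

$$
r\approx 1\quad\text{if }\ell\ll m^2,\qquad\qquad r\approx \ell/m\quad\text{if }\ell\gg m^2,
$$

up to factors polylogarithmic in $m$ and independent of $\ell$ (Theorem 1). The factor $\sqrt m$ gained for independent samples is lost entirely.

We also identify the cause. Suppose the source runs for a random time and only its first and last states are revealed. Let $\kappa$ be the relative uncertainty that remains about the elapsed time. Then about $\kappa\ell/\sqrt m$ symbols can be added (Theorem 2), and in the worst case no more (Theorem 3). On time scales longer than $m$, every source has $\kappa\gtrsim m^{-1/2}$. Mixing sources and stationary reversible chains have $\kappa$ of order one, up to logarithms. The simulator needs no knowledge of $\kappa$, and works as follows:

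a. Cut the training sequence at about $m$ random times, and estimate the source from half of the segments.

b. For about $\sqrt m$ of the other segments, draw from the estimate a new segment with the same end states, and substitute it if it is longer.

Several ingredients have precedents. Hiding a few artificial samples, and using a secret support in the converse, are ideas from [9], [10]. The first is also the square-root law of steganography [12]. Joining blocks at matching states is familiar from the bootstrap [13]. That $S$ states keep time to relative precision at best $S^{-1/2}$ is, for absorption times, the theorem of Aldous and Shepp [14]. We need a version for bridges, which we obtain by loop erasure [15]. Lemma 5 is related to unique reconstruction from substrings [16]. A computational obstruction to generating fresh samples, based on signatures, appears in [17], whereas ours holds against unlimited computation.

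Section II defines $\kappa$ and bounds it. Section III states the minimax result and analyzes the simulator. Section IV proves the converse.

## II. PRELIMINARIES

Logarithms are natural, and $C,c$ denote positive absolute constants that may change from line to line. The finite alphabet $\mathcal A$ contains the symbols $0$ and $1$. The family $\mathcal P_k$ consists of all Markov sources of order $k$ started from the state $0^k$. Transition probabilities may vanish.

The state $s_t$ consists of the last $k$ symbols. There are $S=|\mathcal A|^k$ states and $m=S(|\mathcal A|-1)$ free parameters. An *edge* out of a state $v$ is a pair $e=(v,a)$, and $p_e=P(a|v)$. There are at most $2m$ edges.

A simulator is a channel from $\mathcal A^\ell$ to $\mathcal A^n$, where $n=\ell+r$. Its *error* at $P$ is the total variation distance in Condition C1′.

Fix a real number $L\ge1$, and let $T$ be independent of the source and geometric with mean $L$:

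$$
\Pr(T=t)=(1-\zeta)\zeta^t,\quad t\ge0,\qquad \zeta=L/(L+1).
$$

The source started at $v$ and stopped at time $T$ follows a path $w$ with probability

$$
P_L(w)=(1-\zeta)\zeta^{|w|}\prod_{e\in w}p_e, \tag{1}
$$

where edges are counted with multiplicity. Let $G(v,u)$ be the total probability of the paths from $v$ to $u$. The *bridge law* $\mu_{vu}$ is $P_L/G(v,u)$ restricted to these paths. The length of a bridge is random.

*Definition 1:* Start the source at $v$, and let $T'$ be a conditionally independent copy of $T$ given $s_T$. The state $v$ is *$(L,\kappa)$-loose* if

$$
\Pr(T'-T\ge\kappa L)\ge 1/160 .
$$

*Lemma 1:*

(a) Let $U$ be a set of at most $K$ states. Suppose that, for the source started at $v$, any $h$ consecutive states include one in $U$. If $L\ge4(K+1)h$, then $v$ is $(L,1/(64\sqrt K))$-loose. In particular, if $L\ge 8S$, every state of every source is $(L,1/(64\sqrt S))$-loose.

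(b) Suppose that, for the source started at $v$, the laws of $s_t$ for $t\ge t_0\ge1$ are all within total variation $1/4$ of one distribution. If $L\ge50t_0$, then $v$ is $(L,1/2)$-loose.

(c) Suppose that the chain of states is reversible with respect to a distribution $\pi>0$. Let $0<\varepsilon\le1/2$, $\kappa=c\varepsilon/\log^2(S/\varepsilon)$, and $L\ge C/\kappa^2$. Then the states that are not $(L,\kappa)$-loose have $\pi$-probability at most $\varepsilon$.

*Proof.* (a) Decompose the stopped path as follows. Follow it to its first visit to $U$, at a state $u_1$, and then to its last visit to $u_1$. Continue to the next visit to $U$, at $u_2$, and then to the last visit to $u_2$, and so on. This gives at most $K$ stages, the $i$th of which is a sequence of first-return loops at $u_i$ avoiding $u_1,\dots,u_{i-1}$. The rest of the path is a list $\Gamma$ of at most $K+1$ connecting pieces, each of length at most $h$. The list $\Gamma$ determines $s_T$.

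For a given $\Gamma$, each choice of such loops corresponds to exactly one path, and (1) factors over the loops. Given $\Gamma$, the stages are therefore independent, and each consists of a geometric number of i.i.d. loops. Let $\tau_i$ be the length of stage $i$. Draw a second path independently given $\Gamma$, with stage lengths $\tilde\tau_i$ and total length $\tilde T$. Put

$$
V=\sum_i(\tau_i+\tilde\tau_i),\qquad Z=\sum_i|\tau_i-\tilde\tau_i| .
$$

Condition on $\Gamma$ and on the pooled loops of the two paths at each stage. Given the sum of two i.i.d. geometric variables, the first is uniform over its possible values. Hence each pool is divided as if one drew $\xi$ uniformly from $[0,1]$ and then gave each loop to the first path independently with probability $\xi$. Since $E|2\xi-1|=1/2$, Jensen's inequality shows that the conditional mean of $Z$ is at least $V/2$. As $Z\le V$, the conditional probability that $Z\ge V/4$ is at least $1/3$.

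Moreover, $\Pr(T\ge L/2)\ge2/5$, and $T\ge L/2$ implies $V\ge L/4$. Thus $\Pr(Z\ge L/16)\ge2/15$.

Now condition instead on $\Gamma$ and the values $|\tau_i-\tilde\tau_i|$. The signs of the nonzero differences are independent and fair. By the Paley–Zygmund inequality, with probability at least $3/16$,

$$
|T-\tilde T|\ge\frac12\Big(\sum_i(\tau_i-\tilde\tau_i)^2\Big)^{1/2}\ge\frac{Z}{2\sqrt K}.
$$

Therefore $\Pr(|T-\tilde T|\ge L/(32\sqrt K))\ge1/40$. Take $T'$ conditionally independent of both paths given $s_T$. The pairs $(T,T')$ and $(\tilde T,T')$ have the same law, so the triangle inequality gives $\Pr(|T'-T|\ge L/(64\sqrt K))\ge1/80$. Symmetry gives the claim. For the last assertion, let $U$ contain all states and take $h=1$.

(b) The events $\{t_0\le T\le L/2\}$ and $\{T\ge L\}$ each have probability at least $1/3$. Let $a(u)$ and $a'(u)$ be the probabilities of their intersections with $\{s_T=u\}$. The two conditional laws of $s_T$ are within $1/2$ of each other, so $\sum_u\min\{a(u),a'(u)\}\ge1/6$. By the Cauchy–Schwarz inequality,

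$$
\Pr(T'-T\ge L/2)\ge\sum_u\frac{a(u)a'(u)}{G(v,u)}\ge\Big(\sum_u\sqrt{a(u)a'(u)}\Big)^2\ge\frac1{36}.
$$

(c) Realize $T$ as a Poisson variable whose mean $\theta$ is exponential with mean $L$. Let $\Pi$ be the transition matrix, and put $f_t(v,u)=\pi(v)e^{t(\Pi-I)}(v,u)$.

For real $t>0$ we have $\|f_t\|_1=1$. For $\operatorname{Re}t\ge0$, the spectral theorem and the Cauchy–Schwarz inequality give $\|f_t\|_1\le\sqrt S$. The three-lines theorem, in the variable $\log t$, then gives $\|f_t\|_1\le S^{|\arg t|/3}$. Cauchy's estimate on a disc of radius $t/(2\log(eS))$ yields

$$
\|\partial_tf_t\|_1\le C\log(eS)/t,\qquad t>0.
$$

Let $\eta_v$ be the total variation distance between the laws of $(\theta,s_T)$ and $(\theta+2\kappa L,s_T)$ for the chain started at $v$. Comparing densities,

$$
\sum_v\pi(v)\eta_v\le2\kappa+E\min\Big\{1,\frac{C\kappa L\log(eS)}{\theta}\Big\}\le C\kappa\log(eS)\log\frac1\kappa\le\frac\varepsilon4 .
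$$

So $\eta_v\le1/4$ outside a set of $\pi$-probability at most $\varepsilon$.

Fix such a $v$, and let $(\theta',T')$ be a conditionally independent copy of $(\theta,T)$ given $s_T$. The mass that a law gives to a half-open interval of length $D$ is at most its distance from its own translate by $D$. Applying this given $s_T$, we get $\Pr(0\le\theta'-\theta<2\kappa L)\le\eta_v$, and hence $\Pr(\theta'-\theta\ge2\kappa L)\ge1/4$. Finally, $\Pr(|T-\theta|>\kappa L/2)\le4/(\kappa^2L)\le1/20$, and likewise for $T'$. Thus $\Pr(T'-T\ge\kappa L)\ge3/20$. ∎

## III. THE SIMULATION SCHEME

Let $r_k(\ell,\varepsilon)$ be the largest $r$ for which some simulator has error at most $\varepsilon$ at every $P\in\mathcal P_k$. For a fixed alphabet, $k$ is of order $\log m$.

**Theorem 1:** There is an absolute constant $B$ such that, for fixed $\mathcal A$ and $\varepsilon\in(0,1)$ and all sufficiently large $k$:

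(a) If $\ell\le m^2/k^B$, then $r_k(\ell,\varepsilon)<k^B$.

(b) If $\ell\ge k^Bm^2$, then

$$
\frac{\ell}{k^3m}\le r_k(\ell,\varepsilon)\le\frac{k^{2B}\ell}{m}.
$$

We prove the lower bound in this section and the upper bounds in Section IV.

To define the simulator, let $0<\varepsilon\le1/2$ and set

$$
\lambda=\lceil C_1\log(m/\varepsilon)\rceil,\qquad M=\lceil C_2\lambda^5(m+\varepsilon^{-2})\rceil,\qquad L=\frac{\ell}{2M},\qquad p=\frac{\varepsilon}{25\sqrt M}.
$$

Here $C_2$ is a large absolute constant, and $C_1$ is large in terms of $C_2$. We assume $L\ge1$.

a. Draw $M$ independent copies of $T$, and cut consecutive *segments* of these lengths from the beginning of $x^\ell$. Segment $i$ is a path from a state $v_{i-1}$ to a state $v_i$. Label each segment *reference* or *free* by a fair coin.

b. Let $F_e$ count the uses of edge $e$ in the reference segments, and let $N_v$ be the sum of $F_e$ over the edges out of $v$. Put $\hat p_e=F_e/N_v$, or $\hat p_e=0$ if $N_v=0$, and define $\hat P_L$ from $\hat p$ as in (1). Call $e$ *reliable* if $F_e\ge\lambda^3$. Give a step out of $v$ the *cost* $|\mathcal A|/N_v$. A path is *admissible* if it uses only reliable edges and its total cost is at most $\lambda^{-4}$.

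c. Select each free segment independently with probability $p$. If segment $i$ is selected and admissible, make up to $\lceil e^\lambda\rceil$ independent draws from $\hat P_L$ started at $v_{i-1}$, counting any missing mass as a failed draw. Stop at the first admissible path that ends at $v_i$. If this path is longer than segment $i$, substitute it.

d. Output the first $n$ symbols of the modified training sequence.

If the segments do not fit in $x^\ell$, or the modified sequence has fewer than $n$ symbols, the output is $0^n$.

For the analysis we regard $X^\ell$ as a prefix of an infinite sequence from $P$, so that the segments and the states $v_i$ are always defined.

**Theorem 2 (Direct):** Let $\mathcal A$ and $k$ be arbitrary, let $P\in\mathcal P_k$ and $\kappa>0$, and put

$$
\Delta=\frac1M\sum_{i=0}^{M-1}\Pr\big(v_i\text{ is not }(L,\kappa)\text{-loose}\big).
$$

If $r\le c\,\varepsilon\kappa\ell/\sqrt M$, the error of the simulator at $P$ is at most $\varepsilon+2\Delta$. The same holds for any other known initial state.

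By Lemma 1, the theorem has the following three consequences.

*All sources.* If $\ell\ge16SM$, the error is at most $\varepsilon$ throughout $\mathcal P_k$ for $r\le c\varepsilon\ell/\sqrt{SM}$. For fixed $\mathcal A$ and $\varepsilon$ we have $M=O(mk^5)$, so this proves the lower bound in Theorem 1.

*Mixing sources.* If the chain of states has mixing time $t_0$ and $\ell\ge100t_0M$, the error is at most $\varepsilon$ for $r\le c\varepsilon\ell/\sqrt M$.

*Reversible chains.* Consider a stationary reversible first-order chain whose initial state is observed and copied. Averaging Theorem 2 over that state makes each $v_i$ stationary. If $\ell\ge CM\lambda^4/\varepsilon^2$, the error is then at most $3\varepsilon$ for $r\le c\varepsilon^2\ell/(\lambda^2\sqrt M)$, whatever the spectral gap.

The proof of Theorem 2 rests on two lemmas. Neither uses any mixing property of $P$.

*Lemma 2:* Except with probability $O(M^2e^{-\lambda/2})$, the following hold.

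(a) For every $v$ with $N_v\ge1$ and every edge $e$ out of $v$, $\;|\sqrt{\hat p_e}-\sqrt{p_e}|\le3\sqrt{\lambda/N_v}$.

(b) At most $12\lambda^5m$ segments are inadmissible.

(c) For every $i$, $\;G(v_{i-1},v_i)\ge e^{-\lambda/2}$.

*Proof.* (a) We first confine $N_v$ to few scales. Given that a segment visits $v$, its number of visits is geometric on $\{1,2,\dots\}$, with a mean $g_v$ that does not depend on the starting state. So the segment makes between $1$ and $e^{-\lambda}g_v$ visits with probability at most $e^{-\lambda}$. Its number of departures from $v$, if nonzero, is at least half its number of visits. Also, $EN_v\le Mg_v$. Except with probability $(M+1)e^{-\lambda}$, therefore,

$$
N_v=0\qquad\text{or}\qquad e^{-\lambda}g_v/2\le N_v\le Me^\lambda g_v .
$$

This deterministic interval meets $O(\lambda)$ dyadic ranges.

The lengths and labels are independent of the source. Hence the symbols emitted at $v$ in reference segments are the initial terms of an i.i.d. sequence with law $P(\cdot|v)$. Apply the maximal form of Bernstein's inequality on each dyadic range. Except with probability $O(\lambda e^{-\lambda})$ per edge, we obtain

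$$
|F_e-N_vp_e|\le2\sqrt{\lambda N_vp_e}+\lambda .
$$

This implies $|\sqrt{F_e}-\sqrt{N_vp_e}|\le3\sqrt\lambda$.

(b) Condition on the segments, so that only the labels are random. An edge that occurs in at least $4\lambda^3$ segments is reliable except with probability $e^{-\lambda^3/2}$. We may thus assume that at most $8\lambda^3m$ segments contain an unreliable edge.

For each $v$, sort the segments by decreasing number of departures from $v$, and divide the list into consecutive groups of $\lambda$. Except with probability $SM2^{-\lambda}$, every complete group contains a reference segment. The number of departures in any group after the first is then at most $\lambda$ times the number in a reference segment of the preceding group. So at most $\lambda N_v$ departures from $v$ occur outside the first group.

Discard the first group of every state, which removes at most $\lambda S$ segments. The remaining segments have total cost at most $\lambda S|\mathcal A|\le2\lambda m$. At most $2\lambda^5m$ of them have cost above $\lambda^{-4}$. Adding the three counts proves (b).

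(c) For each $i$, the probability of failure is at most $Se^{-\lambda/2}$. ∎

Call an admissible path $w$ *distorted* if $|\log(\hat P_L(w)/P_L(w))|>1$.

*Lemma 3:* Fix any counts satisfying Lemma 2(a). From any state, the distorted paths have total mass at most $\beta=Ce^{-\lambda}$ under both $P_L$ and $\hat P_L$.

*Proof.* Fix $v$ with $N_v\ge1$. For a reliable edge $e$ out of $v$, put $\delta_e=\hat p_e/p_e-1$. Lemma 2(a) gives $|\sqrt{p_e/\hat p_e}-1|\le3/\lambda$, so that

$$
\delta_e=O(1/\lambda),\qquad p_e\delta_e^2=O(\lambda/N_v).
$$

For an unreliable edge, both $p_e$ and $\hat p_e$ are $O(\lambda^3/N_v)$. Since both distributions sum to one, the sum of $p_e\delta_e$ over the reliable edges is $O(|\mathcal A|\lambda^3/N_v)$ in absolute value.

For $|s|\le\lambda+1$ we have $(1+\delta_e)^s\le1+s\delta_e+C\lambda^2\delta_e^2$. Consequently,

$$
\sum_{e\text{ reliable, out of }v}p_e(1+\delta_e)^s\le\exp\big(C\lambda^4|\mathcal A|/N_v\big).
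$$

Along a path from $P$, multiply the factors $(1+\delta_e)^s\exp(-C\lambda^4|\mathcal A|/N_v)$, using the factor zero for an unreliable edge. The product is a nonnegative supermartingale. Evaluating it at the independent time $T$, and using the bound on the cost, gives

$$
\sum_{w\text{ admissible}}P_L(w)\big(\hat P_L(w)/P_L(w)\big)^s\le e^C .
$$

For the paths with ratio above $e$, the choice $s=\lambda+1$ bounds the $\hat P_L$-mass by $e^{C-\lambda}$, and the $P_L$-mass is smaller. For those with ratio below $1/e$, the choice $s=-\lambda$ bounds the $P_L$-mass, and the $\hat P_L$-mass is smaller. ∎

*Proof of Theorem 2.* Call a probability *negligible* if it is $O(M^3e^{-\lambda/2})$. For large $C_1$, the negligible probabilities below add up to less than $\varepsilon/4$.

Apply Steps a–c to the infinite sequence. Let $\mathcal F$ be generated by the labels, the states $v_0,\dots,v_M$, and the reference segments. Step c changes none of these. Given $\mathcal F$, the free segments are independent with laws $\mu_i=\mu_{v_{i-1}v_i}$, and are independent of the sequence after segment $M$.

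Put $G_i=G(v_{i-1},v_i)$, and let $\alpha_i$ be the $\mu_i$-probability of the inadmissible paths. Outside an event in $\mathcal F$ of negligible probability, Parts (a) and (c) of Lemma 2 hold and, by Markov's inequality, Part (b) fails with conditional probability at most $1/M$. We condition on such an outcome. Then

$$
\sum_{i\text{ free}}\alpha_i\le13\lambda^5m,\qquad \beta/G_i\le Ce^{-\lambda/2}. \tag{2}
$$

Let $a_i$ and $\hat a_i$ be the masses of the admissible paths from $v_{i-1}$ to $v_i$ under $P_L$ and $\hat P_L$. By Lemma 3,

$$
(a_i-\beta)/e\le\hat a_i\le ea_i+\beta\le3G_i .
$$

The draws in Step c return such a path $w$ with probability

$$
\nu_i(w)=\hat P_L(w)\sum_{0\le j<\lceil e^\lambda\rceil}(1-\hat a_i)^j .
$$

The sum lies between $\frac12\min\{e^\lambda,1/\hat a_i\}$ and $1/\hat a_i$. It follows that

$$
\nu_i(w)\ge\mu_i(w)/17\qquad\text{if $w$ is admissible and not distorted,} \tag{3}
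$$

$$
(a_i/G_i)\,\nu_i(w)\le2e\,\hat P_L(w)/G_i\qquad\text{if }a_i\ge2\beta. \tag{4}
$$

We first show that the law of the sequence changes little. Suppress a substitution whenever $a_i<2\beta$ or the new path is distorted. Segment $i$ is admissible with probability $a_i/G_i$. By (4) and Lemma 3, a suppression occurs at segment $i$ with probability at most $2e\beta/G_i$, and the sum over $i$ is negligible.

After the remaining substitutions, the free segments are still conditionally independent, with laws $\mu_i'$ say. A path $w$ loses probability at most $p\mu_i(w)$. By (4), it gains at most $2e^2p\mu_i(w)$. Hence $|\mu_i'-\mu_i|\le15p\mu_i$ pointwise, and $D(\mu_i'\|\mu_i)\le225p^2$. By Pinsker's inequality, the two product laws are within total variation

$$
15p\sqrt{M/2}<\varepsilon/2 .
$$

Under the laws $\mu_i$, the concatenated sequence has law exactly $P$. So the law of the modified infinite sequence is within $\varepsilon/2$ of $P$, plus a negligible amount.

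We next show that the sequence is lengthened enough. Let $\varphi_i$ be the probability that two independent paths $w,w'$ with law $\mu_i$ satisfy $|w'|-|w|\ge\kappa L$. This is a function of $(v_{i-1},v_i)$. Reveal the states and labels in order, without the conditioning above. If $v_{i-1}$ is loose, the conditional mean of $\varphi_i\mathbf 1\{i\text{ free}\}$ is at least $1/320$. At least half of $v_0,\dots,v_{M-1}$ are loose, except with probability $2\Delta$. By Azuma's inequality, outside a further event of negligible probability,

$$
\sum_{i\text{ free}}\varphi_i\ge M/1280. \tag{5}
$$

The event (5) belongs to $\mathcal F$. Given $\mathcal F$, inequality (3) shows that free segment $i$ is lengthened by at least $\kappa L$ with probability at least

$$
\frac p{17}\,(\varphi_i-2\alpha_i-\beta/G_i),
$$

independently for different $i$. If $C_2$ is large, (2) and (5) show that these probabilities add up to at least $c\varepsilon\sqrt M$. Since $\varepsilon\sqrt M\ge\lambda^{5/2}$, Chernoff's bound shows that at least half this many segments are lengthened, except with negligible probability. No segment is shortened. The total gain is thus at least $c\varepsilon\sqrt M\kappa L$, which is at least $r$.

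Finally, by Chebyshev's inequality, the segments fit in $X^\ell$ except with probability $2/M\le\varepsilon/4$. When they fit and the gain is at least $r$, the output is the prefix of length $n$ of the modified infinite sequence. Adding the errors proves the theorem. ∎

Condition C2 can be served at no further cost in error. Replace the output by a uniform draw from its Markov type class of order $k$, as in [2]. This preserves every law in $\mathcal P_k$, so the error does not increase. The mutual information is then at most the logarithm of the number of types, which is at most $2m\log(n+1)$.

The order may also be estimated as in [4]. Running the scheme with the estimated order adds at most the probability of a wrong estimate to the error. For a fixed source with positive transition probabilities and minimal order $k$, that probability vanishes, and Lemma 1(b) applies for large $\ell$. A simulator that does not know $k$ thus lengthens the training sequence by the factor $1+c\varepsilon/\sqrt M$, which does not depend on $\ell$, with error $\varepsilon+o(1)$.

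As for complexity, Steps a–d enumerate no type classes. They take an expected number $\ell\,(m/\varepsilon)^{O(1)}$ of arithmetic operations.

## IV. SOURCES THAT KEEP TIME

In this section $\mathcal A$ is fixed, $q=|\mathcal A|$, and $k\to\infty$. All $o(1)$ terms are uniform in the other parameters and in the simulator.

**Theorem 3 (Converse):** There is an absolute constant $B$ with the following properties.

(a) If $\ell\le m^2/k^B$ and $r\ge k^B$, every simulator has error $1-o(1)$ at some $P\in\mathcal P_k$.

(b) Let $K$ be an integer with $1\le K\le m/k^B$, and suppose that

$$
\ell\ge k^BmK,\qquad r\ge\frac{k^B\ell}{\sqrt{mK}} .
$$

Then every simulator has error $1-o(1)$ at some $P\in\mathcal P_k$ whose reachable states are $(L,k^{-B}K^{-1/2})$-loose for every $L\ge k^BK$.

Part (a), and Part (b) with $K=\lfloor m/k^B\rfloor$, complete the proof of Theorem 1. With $\kappa=k^{-B}K^{-1/2}$, the bound in Part (b) reads $r\ge k^{2B}\kappa\ell/\sqrt m$. For fixed $\varepsilon$, it therefore matches Theorem 2 up to a power of $k$ at each of these levels of $\kappa$, once $\ell\ge k^{B+6}mK$.

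The hard sources alternate between running a clock and emitting a certified random word. The clock dictates how many words a sequence of length $n$ must contain. The certificates prevent the simulator from producing more words than it has seen. We first show that a source of order $k$ can run such a program.

Let $j=\lceil5\log_qk\rceil$, and let $\Sigma=\mathcal A^j\setminus\{0^j\}$ be the set of nonzero *blocks*. Let $b$ be the largest integer with $(b+9)j+3\le k$. Put

$$
H=k^4,\qquad J_0=\lfloor|\Sigma|^{b-1}/k^5\rfloor .
$$

Since $k^5\le q^j\le qk^5$ and $(b-1)j\ge k-11j-2$, for large $k$ we have

$$
m/k^{61}\le J_0\le m. \tag{6}
$$

*Lemma 4:* Consider a Markov chain on $\Sigma^2\times\Sigma^b$ with a given initial state, in which each transition changes at most one of the last $b$ coordinates. There is a source in $\mathcal P_k$ whose first $k$ symbols encode the initial state, and whose symbols $kt+1,\dots,k(t+1)$ encode the $t$th transition and the resulting state. The encoding does not depend on the transition probabilities.

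*Proof.* Describe each transition by a fixed *instruction* of four blocks: the new values of the first two coordinates, the index of one further coordinate, and its new value. Consider a register of $k$ cells containing, in order, the marker $10^{3j}1$, an instruction, the $b+2$ blocks of the state, and a nonempty padding of ones.

The source sweeps the register from left to right, rewriting each cell and emitting its new content. In one sweep it copies the marker, draws a new instruction symbol by symbol from its conditional law given the state, updates the state according to the instruction, and copies the padding. The law of each emitted symbol depends only on the current register and the position of the sweep.

At any time at most one block is partly rewritten, and all the others are nonzero. A run of zeros among the blocks therefore has length less than $3j$, and the marker occurs exactly once in the register read cyclically. The last $k$ emitted symbols are a rotation of the register, so they determine both the register and the position of the sweep. The rule is thus Markov of order $k$.

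To start, the source deterministically emits the initial register $w_1\cdots w_k$, with an arbitrary fixed instruction. The contexts $0^{k-i}w_1\cdots w_i$, $0\le i<k$, are distinct because $w_1=1$. Read cyclically, each of them has either at most one nonzero symbol or a marker preceded by $0$. In every later context, the unique marker is preceded by $1$. So no context is given two different rules. ∎

A *window* of a word $z\in\Sigma^H$ is a pair $(i,z_{i-b+1}\cdots z_i)$ with $b\le i\le H$. A list of words is *scattered* if any two of its entries have fewer than $3b$ windows in common.

*Lemma 5:* Let $1\le J\le J_0$, and let $Z_1,\dots,Z_J$ be independent and uniform on $\Sigma^H$. With probability $1-o(1)$:

(a) The list $Z_1,\dots,Z_J$ is scattered.

(b) Every scattered list of $J$ words has a window that belongs to none of $Z_1,\dots,Z_{J-1}$.

*Proof.* Put $\rho=H|\Sigma|^{-(b-1)}$, so that $J\rho\le1/k$. Two words with $3b$ common windows have three common windows that do not overlap. This happens for some pair with probability at most $J^2\rho^3=o(1)$, which proves (a).

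Join two of $Z_1,\dots,Z_{J-1}$ if they agree in $b-1$ consecutive positions. A uniform word is joined to a fixed word with probability at most $\rho$. Summing over trees on $k$ vertices, some connected component has $k$ or more words with probability at most

$$
\binom Jk k^{k-2}\rho^{k-1}\le eJ(e/k)^{k-1}=o(1).
$$

Assume that all components are smaller, and suppose that a scattered list of $J$ words uses only windows of $Z_1,\dots,Z_{J-1}$. Consecutive windows of a listed word overlap in $b-1$ positions, so the words that supply them are equal or joined. Each listed word therefore takes all its windows from one component. Since the list has $J$ entries, some component of size $t<k$ supplies at least $t+1$ of them.

With $H'=H-b+1$, this component has at most $tH'$ windows. On the other hand, $t+1$ entries of a scattered list have at least

$$
(t+1)H'-3b\binom{t+1}2>tH'
$$

distinct windows. This is a contradiction. ∎

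*Proof of Theorem 3.* Let $f$ be a function from windows to $\Sigma$. We define a chain as in Lemma 4. Its first coordinate is a program counter, its second is a *tag*, and the last $b$ form a memory. Let $u_1,\dots,u_K$ be distinct elements of $\Sigma^b$ such that consecutive ones differ in one coordinate, as in a Gray code. For a real parameter $\tau\ge1$, the chain repeats the following round.

1. *Clock.* The memory runs through $u_1,\dots,u_K$. At each stage the chain moves on with probability $1/\tau$, and otherwise stays.
2. *Pass.* For $i=1,\dots,H$, the chain draws a uniform $z_i\in\Sigma$ and writes it in memory coordinate $i$ modulo $b$. For $i\ge b$, the same transition sets the tag to $f(i,z_{i-b+1}\cdots z_i)$.
3. *Reset.* In $b$ transitions, the memory is restored to $u_1$.

At all other times the tag has a fixed value. The counter needs at most $H+b+2\le|\Sigma|$ values. In the first round, the clock is started with $K_0$ stages remaining, where $1\le K_0\le K$. Let $P_f\in\mathcal P_k$ be the source given by Lemma 4. The holding times, and the words $Z_1,Z_2,\dots$ of the successive passes, are independent and have laws that do not depend on $f$.

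Put $d=H+b$, and let $R$ be the number of transitions before the $J$th pass. We choose the parameters, with $J\le J_0$, so that with probability $1-o(1)$,

$$
\ell\le k(R+1)\qquad\text{and}\qquad k(R+H+1)\le n. \tag{7}
$$

In words, the $J$th pass begins after the training sequence ends and is complete by time $n$.

For Part (a), take $\tau=1$ and $K=J_0$. Then $R=K_0+(J-1)(K+d)$ is deterministic. As $K_0$ and $J$ vary, its values start at $1$, have gaps of at most $d+1$, and reach at least $J_0^2$. By (6), $J_0^2\ge\ell/k$ if $B$ is large. We can therefore arrange that $\ell/k\le R\le\ell/k+d+1$, and (7) follows from $r\ge k^B$.

For Part (b), take $J=J_0$ and $K_0=K$, so that $ER=J_0K\tau+(J_0-1)d$. Choose $\tau$ such that $k(ER+1)=\ell+r/2$. The lower bound on $\ell$ ensures that $\tau\ge1$. Each holding time has variance at most $\tau^2$. By (6), the standard deviation of $kR$ is thus at most

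$$
k\tau\sqrt{J_0K}\le\frac{\ell+r}{\sqrt{J_0K}}=o(r).
$$

Since also $kH=o(r)$, Chebyshev's inequality gives (7).

Let $\mathcal E_f$ be the set of sequences $y^n$ that encode at least $J$ complete passes, such that the words of the first $J$ passes form a scattered list and all their tags agree with $f$. By (7) and Lemma 5(a),

$$
P_f(\mathcal E_f)=1-o(1)\qquad\text{for every }f. \tag{8}
$$

Now draw $f$ uniformly at random, draw $X^\ell$ from $P_f$, and let $Y^n$ be the output of any simulator. Condition on the holding times, on the words $Z_1,Z_2,\dots$, and on the values of $f$ at the windows of $Z_1,\dots,Z_{J-1}$. With probability $1-o(1)$, both (7) and Lemma 5(b) hold. The conditioning then determines $X^\ell$, so $Y^n$ is independent of the remaining values of $f$, which are still uniform.

If $Y^n$ encodes $J$ passes whose words form a scattered list, then by Lemma 5(b) it contains a window at which $f$ has not been revealed. The tag of the first such window is correct with probability $1/|\Sigma|$. Hence $\Pr(Y^n\in\mathcal E_f)=o(1)$ on average over $f$, and so for some $f$. By (8), the error at this $P_f$ is $1-o(1)$.

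It remains to verify looseness in Part (b). Let $U$ be the set of source states at the end of a sweep that encode a clock stage. Allowing for the instruction field, $|U|\le K|\Sigma|^4$. From any reachable state, every $k(d+3)$ consecutive states include one in $U$. As $|\Sigma|\le qk^5$, Lemma 1(a) gives the claim for large $B$. ∎

Theorems 2 and 3 also describe how quickly Markov data can gain value. For fixed $\mathcal A$ and $\varepsilon$, large $k$, and $\ell\ge k^Bm^2$, lengthening the observation by a fraction $1/(k^3m)$ lowers the minimax risk of any decision problem with loss in $[0,1]$ by at most $\varepsilon$. A fraction $k^{2B}/m$ can lower it from nearly one to nearly zero, as in the problem of exhibiting an element of $\mathcal E_f$.

We have not optimized the powers of $k$, and the proof of the threshold at $m^2$ uses the fixed initial state. The converse also requires a fixed alphabet. For first-order chains on a large alphabet of $S$ letters, Theorem 2 adds about $\ell/S^{3/2}$ symbols once $\ell$ exceeds about $S^3$. We do not know the optimal exponent in that case.
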